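\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Which Averages of Curvature Suffice for Finding\\ Stationary Points? A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average curvature methods choose their stepsizes from an average of curvatures, but their worst-case guarantees still involve the largest curvature. This paper asks when a bound on an average is enough by itself. We consider unconstrained minimization of a $C^2$ function on $\R^n$ with initial gap at most $\Delta$. We assume only that, at every point, some weighted average of the Hessian eigenvalues is at most $M$. The weights lie in $[1,\kappa]$, are unknown, and may vary with the point. Let $K=nM\Delta/\eps^2$ and $\kappa\le2$. We show that a random search finds an $\eps$-stationary point in $\exp(O(1+n(\kappa-1)^2))(1+K)$ expected iterations. Conversely, if $K\ge320$ and $n(\kappa-1)^2$ exceeds a constant multiple of $\log n$, then every randomized method needs $\exp(\Omega(n(\kappa-1)^2))$ queries to any local oracle. Hence, for $320\le K\le n^{O(1)}$, the complexity is polynomial in $n$ if and only if $\kappa-1=O(\sqrt{\log n/n})$. In fixed dimension, we obtain a dichotomy for all monotone, affinely equivariant averages of the eigenvalues: the complexity is either $O(\eps^{-2})$ or infinite.
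\end{abstract}

\section{Introduction}

The subject of this paper is the oracle complexity of finding a point $y$ with $\|\nabla f(y)\|\le\eps$ for the nonconvex problem
\begin{equation}\label{eq:prob}
f_*:=\inf\{f(x):x\in\R^n\},
\end{equation}
when the curvature of $f$ is controlled only on average.

The classical theory bounds the curvature in every direction. If $\nabla^2f\preceq MI$ and $f(x_0)-f_*\le\Delta$, then the gradient method succeeds in $O(M\Delta/\eps^2)$ steps. The methods AC-ACG \cite{LM21} and AC-FISTA \cite{LM23} of Liang and Monteiro are built on the view that the largest curvature is too pessimistic a guide. AC-FISTA takes its stepsize from the average of the curvatures
\begin{equation}\label{eq:C}
\mathcal C(y;x):=\frac{2[f(y)-f(x)-\inner{\nabla f(x)}{y-x}]}{\|y-x\|^2}
\end{equation}
met in earlier iterations. Its rate is expressed through quantities produced during the run, and the worst-case form of that rate again involves the Lipschitz constant of $\nabla f$. This leaves a basic question open. Can a bound on an average curvature replace the Lipschitz constant as an \emph{assumption}, and if so, for which averages?

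The average used by AC-FISTA has two notable features. It is signed, so negative curvature offsets positive curvature. It is also uneven, because the directions $y-x$ are not uniformly distributed and their distribution changes along the run. We model both features, independently of any algorithm, as follows. For $\kappa\ge1$ and a symmetric matrix $H$ with eigenvalues $\lambda_1,\dots,\lambda_n$, let
\begin{equation}\label{eq:avg}
\mathcal A_\kappa(H):=\min_{I\preceq A\preceq\kappa I}\frac{\tr(AH)}{\tr A}
=\min_{w\in[1,\kappa]^n}\frac{\sum_iw_i\lambda_i}{\sum_iw_i}.
\end{equation}
The ratio $\tr(A\nabla^2f(x))/\tr A$ is the average of the curvatures $\lim_{s\to0}\mathcal C(x+s\xi;x)$ over $\xi\sim N(0,A)$, weighted by $\|\xi\|^2$. Our assumption is that $\mathcal A_\kappa(\nabla^2f(x))\le M$ for every $x$. For $\kappa=1$, it bounds the trace of the Hessian from above. For $\kappa>1$ and $n\ge2$, it bounds neither the trace nor the largest eigenvalue.

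We show that the cost of uneven weights is governed by the single quantity
\begin{equation}\label{eq:beta}
\beta^2:=n(\kappa-1)^2 .
\end{equation}
With $K:=nM\Delta/\eps^2$, our results are as follows.
\begin{itemize}
\item[i)] For every $\kappa\ge1$, a random search finds an $\eps$-stationary point in $\exp(O(\kappa^2(1+\beta^2)))(1+K)$ expected iterations (Theorem~\ref{thm:upper}).
\item[ii)] If $\kappa\le2$, $K\ge320$ and $\beta^2$ exceeds a constant multiple of $\log n$, then every randomized method needs $\exp(\Omega(\beta^2))$ queries. This holds even if a query reveals $f$ on an infinitesimal neighborhood (Theorem~\ref{thm:lower}).
\item[iii)] In fixed dimension, a bound on a monotone, affinely equivariant average of the eigenvalues gives complexity $O(\eps^{-2})$ if that average is positive at $(1,0,\dots,0)$. Otherwise it gives no finite complexity (Corollary~\ref{cor:dich}).
\end{itemize}
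Thus weights that differ by $O(n^{-1/2})$ cost only a constant factor in our bound, while weights that differ by one percent make the problem exponentially hard in $n$. The main tool for i) is an entropy estimate for It\^o processes whose coefficients have no regularity (Lemma~\ref{lem:ent}).

\medskip
{\bf Other related works.}
Zeroth-order methods find an $\eps$-stationary point with $O(nL\Delta/\eps^2)$ function values when $\nabla f$ is $L$-Lipschitz \cite{NS}. The works closest to ours replace $nL$ by a trace. Yue et al.\ \cite{Yue} treat quadratics and functions with a Lipschitz Hessian, and \cite{TraceNorm} studies trace-norm conditions. Peng, Tang and Jia \cite{PTJ} give deterministic lower bounds and a randomized upper bound for smooth functions with low curvature trace. These works concern equal weights, and we do not regard the endpoint $\kappa=1$ as our contribution. We know of no earlier complexity bound for $\kappa>1$. Lower bounds under a Lipschitz gradient appear in \cite{CDHS} for high dimension, and the fixed-dimensional problem is studied in \cite{Vav,HZ,Fixed}.

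In the language of elliptic equations, our assumption makes $f$ a supersolution of a Pucci equation \cite{CC}. The scale $\kappa-1\asymp n^{-1/2}$ is that of the Cordes condition \cite{Cordes}. Lemma~\ref{lem:ent} is an entropic relative of the estimates of Aleksandrov and Krylov \cite{Krylov}, and like them it relies on the Monge--Amp\`ere equation. Its proof borrows from the transport proofs of Gaussian inequalities in \cite{CE} and from the use of conjugate transport potentials in \cite{BGG}. A related entropy bound, which also involves the Fisher information, is given in \cite{LNP}. Our lower bound uses two classical devices: a hidden descending path, as in \cite{Vav,HZ}, and nested intervals, as in \cite{NY}.

\medskip
{\bf Basic definitions and notation.}
The Euclidean norm and inner product are $\|\cdot\|$ and $\inner\cdot\cdot$, and $s_+:=\max\{s,0\}$. The letters $c$ and $C$ denote positive absolute constants. A measure and its density share the same symbol. The relative entropy is $\KL(\nu\|\tau):=\int\log(d\nu/d\tau)\,d\nu$. It is weakly lower semicontinuous, it does not increase on passing to marginals, and
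\begin{equation}\label{eq:DV}
\int\varphi\,d\nu\le\KL(\nu\|\tau)+\log\int e^{\varphi}\,d\tau
\end{equation}
for every bounded measurable $\varphi$ (see, e.g., \cite{DE}). The choice $\varphi=-\mathbf 1_D\log\tau(D)$ shows that
\begin{equation}\label{eq:set}
\nu(D)\ge\tfrac12\quad\Longrightarrow\quad\tau(D)\ge\tfrac14e^{-2\KL(\nu\|\tau)} .
\end{equation}

{\bf Organization of the paper.}
Section~\ref{sec:main} states the method, the two main theorems and their corollaries. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound, respectively. Section~\ref{sec:end} lists limitations and open questions.

\section{AC-RS and the main results}\label{sec:main}

This section has three subsections. The first presents an average curvature random search (AC-RS) and its guarantee. The second gives the lower bound and the resulting threshold. The third relates our setting to that of \cite{LM23}.

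\subsection{AC-RS and its theoretical guarantees}

Given $x_0\in\R^n$, $\kappa\ge1$ and $M,\Delta>0$, our assumptions on \eqref{eq:prob} are:
\begin{itemize}
\item[(A1)] $f:\R^n\to\R$ is twice continuously differentiable and $f(x_0)-f_*\le\Delta$;
\item[(A2)] $\mathcal A_\kappa(\nabla^2f(x))\le M$ for every $x\in\R^n$.
\end{itemize}
No Lipschitz constant or modulus of continuity is assumed for $f$ or its derivatives. A point $y$ is called \emph{$\eps$-stationary} if $\|\nabla f(y)\|\le\eps$.

\noindent\rule[0.5ex]{1\columnwidth}{1pt}

AC-RS

\noindent\rule[0.5ex]{1\columnwidth}{1pt}
\begin{itemize}
\item[0.] Given $x_0$, $\kappa$, $M$ and $\eps>0$, set $T=\kappa nM$, $\sigma=\eps/(64T)$ and $k=0$;
\item[1.] draw independently $\xi_k\sim N(0,I)$ and $U_k$ uniform on $(0,1)$, and compute
\begin{equation}\label{eq:trial}
y_k=x_k+\frac{\sigma}{\sqrt{U_k}}\,\xi_k;
\end{equation}
\item[2.] if $\|\nabla f(y_k)\|\le\eps$, then output $y_k$ and {\bf stop};
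\item[3.] set $x_{k+1}=y_k$ if $f(y_k)<f(x_k)$, and $x_{k+1}=x_k$ otherwise; increase $k$ by one and return to step 1.
\end{itemize}
\noindent\rule[0.5ex]{1\columnwidth}{1pt}

AC-RS is the random search of Matyas \cite{Matyas} with a heavy-tailed step length. The gradient enters only through the stopping test, and the weights in (A2) are never estimated.

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2), and let $\beta$ be as in \eqref{eq:beta}. Then AC-RS outputs an $\eps$-stationary point almost surely, and its expected number of iterations is at most
\[
\exp\bigl(C\kappa^2(1+\beta^2)\bigr)\left(1+\frac{nM\Delta}{\eps^2}\right).
\]
\end{theorem}

\subsection{The lower bound and the threshold}

A \emph{local oracle} answers a query $x$ with the germ of $f$ at $x$. The germ determines $f(x)$ and every derivative of $f$ that exists at $x$. We count the output of a method as one of its queries.

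\begin{definition}
The complexity $\cN$ is the least $N$ for which some randomized method with a local oracle has the following property: for every $f$ satisfying (A1) and (A2), one of its first $N$ queries is $\eps$-stationary with probability at least $1/2$.
\end{definition}

By translation and scaling, $\cN$ depends only on $n$, $\kappa$ and $K=nM\Delta/\eps^2$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, if $n\ge2$, $1<\kappa\le2$, $\beta^2\ge C\log n$ and $K\ge320$, then $\cN\ge\exp(c\beta^2)$.
\end{theorem}

\begin{corollary}\label{cor:thr}
Let $n\ge2$, $1\le\kappa\le2$ and $K\ge320$.
\begin{itemize}
\item[(a)] If $\beta^2\ge C\log(nK)$, then $\log\cN=\Theta(n(\kappa-1)^2)$.
\item[(b)] Let $\kappa$ and $K$ depend on $n$, with $K\le n^{O(1)}$. Then $\cN\le n^{O(1)}$ if and only if $\kappa-1=O(\sqrt{\log n/n})$.
\end{itemize}
\end{corollary}

\begin{proof}
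Theorem~\ref{thm:upper} and Markov's inequality give $\log\cN=O(\beta^2+\log K)$. Both statements follow from this bound and Theorem~\ref{thm:lower}.
\end{proof}

Since Theorem~\ref{thm:upper} allows every $\kappa$, it also covers other notions of average. Call $\Lambda:\R^n\to\R$ an \emph{average} if it is symmetric, is nondecreasing in each variable, and satisfies $\Lambda(s\lambda+t\mathbf 1)=s\Lambda(\lambda)+t$ for all $s\ge0$ and $t\in\R$. We apply $\Lambda$ to a symmetric matrix through its eigenvalues.

\begin{corollary}\label{cor:dich}
Let $\Lambda$ be an average and $w:=\Lambda(1,0,\dots,0)$. Replace (A2) by the assumption that $\Lambda(\nabla^2f(x))\le M$ for every $x$.
\begin{itemize}
\item[(a)] If $w>0$, then the complexity is $O(1+M\Delta/\eps^2)$, with a constant depending only on $n$ and $w$.
\item[(b)] If $w=0$, then the complexity is infinite for all $M,\Delta,\eps>0$.
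\end{itemize}
\end{corollary}

\begin{proof}
(a) The defining properties give $\Lambda(H)\ge\lambda_{\min}+w(\lambda_{\max}-\lambda_{\min})$. Take $\kappa=n/w$ in \eqref{eq:avg}, with weight $\kappa$ on $\lambda_{\min}$ and weight $1$ on the other eigenvalues. Then
\[
\mathcal A_\kappa(H)\le\lambda_{\min}+\frac{n-1}{n-1+\kappa}(\lambda_{\max}-\lambda_{\min})\le\Lambda(H),
\]
so Theorem~\ref{thm:upper} applies.

(b) Given a query budget $m$, let $\rho$ be the random function of Lemma~\ref{lem:kink} with $\delta=\Delta/(4\eps)$. Start at the origin and let $f(x)=4\eps\rho(x^{(1)})$, where $x^{(1)}$ is the first coordinate. Then (A1) holds and $\Lambda(\nabla^2f)\equiv0$. By that lemma, $m$ queries find an $\eps$-stationary point with probability at most $1/10$.
\end{proof}

Case (b) includes the median for $n\ge3$, and every mean that discards the largest eigenvalue.

\subsection{Comparison with the AC-FISTA method of \cite{LM23}}

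AC-FISTA averages over its own iterations, whereas (A2) averages over directions at a point. Our theorems therefore describe a class of problems and do not analyze AC-FISTA itself.

The setting of \cite{LM23} also allows a convex term $h$ to be added to $f$. No finite bound is possible for this composite problem under (A2), even when $\kappa=1$. To see this, let $n\ge2$ and let $h$ be the indicator function of the first coordinate axis. Subtract a large multiple of $(x^{(2)})^2$ from the function used in Corollary~\ref{cor:dich}(b). The trace of the Hessian becomes negative, while the problem on the axis is unchanged.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

The proof has three parts. Lemma~\ref{lem:ent} shows that a process with covariance between $I$ and $\kappa I$, observed at a random time, is close in entropy to Brownian motion. Lemma~\ref{lem:diff} uses the unknown weights in (A2) to build such a process, along which $f$ decreases unless its gradient is small. Lemma~\ref{lem:step} transfers this progress to the trial point \eqref{eq:trial}.

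We need the following theorem of Brenier and McCann \cite[Theorems 2.9, 2.12 and 4.8]{Villani}. Let $\nu$ and $\tau$ be probability measures on $\R^n$ with positive densities and finite second moments. Then there are finite, mutually conjugate convex functions $u\in L^1(\nu)$ and $v\in L^1(\tau)$ such that $\nabla u$ pushes $\nu$ to $\tau$ and $\nabla v$ pushes $\tau$ to $\nu$. These two maps are inverse to each other almost everywhere, and
\begin{equation}\label{eq:MA}
\nu(x)=\tau(\nabla u(x))\det\nabla^2u(x)\quad\text{for a.e.\ }x.
\end{equation}
Here $\nabla^2u$ is the density of the absolutely continuous part of the distributional Hessian.

\begin{lemma}\label{lem:ent}
Let $B$ be a standard Brownian motion in $\R^n$ and let
\[
X_t=\int_0^tb_s\,ds+\int_0^tA_s^{1/2}\,dB_s,
\]
where $A$ and $b$ are progressively measurable, $I\preceq A_s\preceq\kappa I$ and $\E\int_0^\infty\|b_s\|^2ds<\infty$. Let $\theta>0$ and $\vartheta=\theta(1+\zeta)$, where $\zeta$ is an independent exponential variable of mean one. Then the laws $\nu$ of $X_\vartheta$ and $\tau$ of $B_\vartheta$ satisfy
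\[
\KL(\nu\|\tau)\le\beta^2+\frac2\theta\,\E\Bigl\|\int_0^\theta b_s\,ds\Bigr\|^2+2\,\E\int_\theta^\infty\|b_s\|^2ds .
\]
\end{lemma}

\begin{proof}
By Brownian scaling we may take $\theta=1$. Write $A=A_\vartheta$, $b=b_\vartheta$ and $W_0=\E\|X_1-B_1\|^2$. We claim that
\begin{equation}\label{eq:claim}
\KL(\nu\|\tau)\le\E[\tr A-n-\log\det A]+W_0+2\,\E\|b\|^2 .
\end{equation}
The lemma follows from this claim. Indeed, the first term is at most $\beta^2/2$, because $s-\log(1+s)\le s^2/2$ for $s\ge0$. The It\^o isometry gives
\[
W_0\le2n(\sqrt\kappa-1)^2+2\,\E\Bigl\|\int_0^1b_s\,ds\Bigr\|^2\le\frac{\beta^2}2+2\,\E\Bigl\|\int_0^1b_s\,ds\Bigr\|^2 ,
\]
and finally $\E\|b\|^2\le\E\int_1^\infty\|b_s\|^2ds$.

To prove \eqref{eq:claim}, add to the whole path $X$ an independent $N(0,\iota I)$ vector. This increases $W_0$ by $n\iota$, and lower semicontinuity lets us send $\iota$ to $0$ at the end. Hence we may assume that $\nu$ has a positive density. Let $u$ and $v$ be as above, and put
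\[
Y=B_\vartheta,\qquad X'=\nabla v(Y),\qquad J=\nabla^2u(X_\vartheta).
\]
Then $X'$ has law $\nu$, and
\[
W:=\E\|X'-Y\|^2=\E\|X_\vartheta-\nabla u(X_\vartheta)\|^2 .
\]

\emph{Step 1: the potential $u$ along $X$.} On $[1,\infty)$, the density of $\vartheta$ equals its tail probability. Thus $\E\int_1^\vartheta g_s\,ds=\E g_\vartheta$ for every process $g$ independent of $\zeta$ with $\E|g_\vartheta|<\infty$. It\^o's formula then gives
\begin{equation}\label{eq:ito}
\E\varphi(X_\vartheta)-\E\varphi(X_1)=\E\bigl[\inner{b}{\nabla\varphi(X_\vartheta)}+\tfrac12\tr(A\nabla^2\varphi(X_\vartheta))\bigr]
\end{equation}
for every smooth $\varphi$ with bounded Hessian. We deduce that
\begin{equation}\label{eq:u}
\E u(X_\vartheta)-\E u(X_1)\ge\E\inner{b}{\nabla u(X_\vartheta)}+\tfrac12\E\tr(AJ),
\end{equation}
with all terms finite.

For large $r$, the function $u_r(x):=\inf_z\{u(z)+r\|x-z\|\}$ is convex and $r$-Lipschitz. Apply \eqref{eq:ito} to its mollifications. Their values converge uniformly, their gradients converge boundedly almost everywhere, and their positive semidefinite Hessians converge almost everywhere. Fatou's lemma therefore gives \eqref{eq:u} for $u_r$.

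As $r\to\infty$, the functions $u_r$ increase to $u$ and eventually agree with $u$ on any given ball. Moreover, $\|\nabla u_r\|\le\|\nabla u\|$ almost everywhere and $\|\nabla u\|\in L^2(\nu)$. We pass to the limit by monotone convergence for the values, dominated convergence for the gradient term, and Fatou's lemma for the Hessian term. Since $\E u(X_\vartheta)$ and the gradient term are finite, so are the other two terms.

\emph{Step 2: the potential $v$ along $B$.} Let $\xi\sim N(0,I)$ and differentiate $s\mapsto v(\sqrt s\,\xi)$. This gives
\begin{equation}\label{eq:v}
\E v(Y)-\E v(B_1)=\E\int_1^\vartheta\frac{\inner{\sqrt s\,\xi}{\nabla v(\sqrt s\,\xi)}}{2s}\,ds=\frac12\,\E\frac{\inner{Y}{X'}}{\vartheta}.
\end{equation}
The integral converges absolutely because $Y$ and $X'$ have finite second moments.

\emph{Step 3: duality.} Conjugacy gives $u(X')+v(Y)=\inner{X'}{Y}$ and $u(X_1)+v(B_1)\ge\inner{X_1}{B_1}$. Hence twice the sum of the left sides of \eqref{eq:u} and \eqref{eq:v} is at most
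\[
\bigl(\E\|X_\vartheta\|^2-\E\|X_1\|^2\bigr)+\bigl(\E\|Y\|^2-\E\|B_1\|^2\bigr)-W+W_0 .
\]
By \eqref{eq:ito}, the first bracket equals $\E[\tr A+2\inner{b}{X_\vartheta}]$. The second equals $n$. Since
\[
2\,\E\inner{b}{X_\vartheta-\nabla u(X_\vartheta)}\le2\,\E\|b\|^2+W/2,
\]
we obtain
\begin{equation}\label{eq:dual}
\E\tr(AJ)+\E\frac{\inner{Y}{X'}}{\vartheta}-n+\frac W2\le\E\tr A+W_0+2\,\E\|b\|^2 .
\end{equation}

\emph{Step 4: entropy.} Let $\gamma_s$ be the density of $N(0,sI)$. The pair $(\vartheta,Y)$ has density $e^{1-s}\gamma_s(y)$ for $s\ge1$. Since $Y=\nabla u(X')$, identity \eqref{eq:MA} shows that $(\vartheta,X')$ has density
\[
\nu(x)\,\frac{e^{1-s}\gamma_s(\nabla u(x))}{\tau(\nabla u(x))}=e^{1-s}\gamma_s(\nabla u(x))\det\nabla^2u(x).
\]
The relative entropy of these two pairs bounds that of their second marginals. Using $\vartheta\ge1$ and $\E[\|Y\|^2/\vartheta]=n$, we get
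\[
\KL(\nu\|\tau)\le\E\log\det J+\E\frac{\|X'\|^2-\|Y\|^2}{2\vartheta}
\le\E\log\det J+\frac W2+\E\frac{\inner{Y}{X'}}{\vartheta}-n .
\]
Finally, $\log\det J\le\tr(AJ)-n-\log\det A$. Together with \eqref{eq:dual}, this proves \eqref{eq:claim}.
\end{proof}

For the next two lemmas, fix the current iterate and translate it to the origin. Put
\[
a:=T\sigma^2=\frac{\eps^2}{4096\,T},\qquad g(y):=(f(0)-f(y))_+ .
\]
By (A2) and continuity, each point has a neighborhood on which $\tr(A\nabla^2f)\le2T$ for some constant matrix $A$ with $I\preceq A\preceq\kappa I$. A partition of unity then yields a smooth field $A(\cdot)$ such that
\[
I\preceq A(x)\preceq\kappa I,\qquad\tr(A(x)\nabla^2f(x))\le2T\qquad\forall x\in\R^n .
\]
Consider the equation
\begin{equation}\label{eq:sde}
dX_t=-\frac{A(X_t)\nabla f(X_t)}{Z_t}\,dt+A(X_t)^{1/2}dB_t,\qquad Z_t:=a+Tt+f(0)-f(X_t),
\end{equation}
with $X_0=0$. Its drift, modeled on a Doob transform, keeps $f(X_t)$ below the ceiling $f(0)+a+Tt$. Define
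\[
q_t:=\inner{A(X_t)\nabla f(X_t)}{\nabla f(X_t)},\qquad\cE(t):=\E\int_0^t\frac{q_s}{Z_s^2}\,ds .
\]
The drift $b_t$ in \eqref{eq:sde} satisfies $\|b_t\|^2\le\kappa q_t/Z_t^2$.

\begin{lemma}\label{lem:diff}
Equation \eqref{eq:sde} has a solution with $Z_t>0$ for all $t\ge0$, and the following statements hold:
\begin{itemize}
\item[(a)] $\tfrac12\cE(t)\le\E\log(Z_t/a)\le\log\bigl(1+t/\sigma^2+(f(0)-f_*)/a\bigr)$ for every $t\ge0$;
\item[(b)] $\E\int_0^\infty q_sZ_s^{-5/2}ds\le8a^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The coefficients are locally Lipschitz on the region where $Z>0$. Hence a solution exists up to the time $t_*$ at which $(t,X_t)$ has left every compact subset of that region. For $t<t_*$, It\^o's formula gives
\[
dZ_t=(q_t/Z_t+r_t)\,dt+dm_t,
\]
where $r_t=T-\frac12\tr(A\nabla^2f)(X_t)\ge0$ and $m$ is a local martingale with $d\langle m\rangle_t=q_t\,dt$. Therefore
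\begin{equation}\label{eq:logZ}
d\log Z\ge\frac{q}{2Z^2}\,dt+\frac{dm}Z,\qquad d(Z^{-1/2})\le-\frac{q}{8Z^{5/2}}\,dt-\frac{dm}{2Z^{3/2}} .
\end{equation}
We also have $Z_t\le a+Tt+f(0)-f_*$, which is the second inequality in (a).

Localizing the first inequality in \eqref{eq:logZ} shows that $\E\int_0^{t\wedge t_*}q_sZ_s^{-2}ds<\infty$ for every $t$. On the event $\{t_*<\infty\}$, it follows that $X$ and $\int dm/Z$ have finite limits at $t_*$. Then $X$ stays bounded and $Z$ stays bounded away from zero, which contradicts the definition of $t_*$. Thus $t_*=\infty$ almost surely, and $\int dm/Z$ is a true martingale. Taking expectations proves (a). Statement (b) follows by localizing the second inequality in \eqref{eq:logZ} and using $Z^{-1/2}\ge0$.
\end{proof}

The next lemma shows that every iteration makes progress. If the drift spends little energy $\cE$, then the shortest steps succeed. If it spends much energy, then $f$ has dropped far, and longer steps collect the decrease.

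\begin{lemma}\label{lem:step}
Let $\Gamma:=8(\beta^2+134\kappa)$ and $p:=\frac18e^{-24\kappa\Gamma}$. Then the trial point $y$ in \eqref{eq:trial} satisfies
\[
\PP(\|\nabla f(y)\|\le\eps)+\frac{\E g(y)}a\ge p .
\]
\end{lemma}

\begin{proof}
For $j\ge0$, let $\theta_j=2^j\sigma^2$, $\cE_j=\cE(\theta_j)$ and $\vartheta_j=\theta_j(1+\zeta)$, and let $\tau_j$ be the law of $B_{\vartheta_j}$. The variance $\sigma^2/U$ in \eqref{eq:trial} has density $\sigma^2/s^2$ on $[\sigma^2,\infty)$. Since $r^2e^{1-r}\le2$ for $r\ge0$, the density of $\vartheta_j$ is at most $2^{j+1}$ times this one. Hence
\begin{equation}\label{eq:dom}
\text{law}(y)\ge2^{-j-1}\tau_j\qquad\forall j\ge0 .
\end{equation}

Follow \eqref{eq:sde} until time $2\theta_j$, and continue with the increments of $B$ afterwards. Let $\nu_j$ be the law of this process at time $\vartheta_j$. The Cauchy--Schwarz inequality gives $\|\int_0^\theta b_s\,ds\|^2\le2\sqrt\theta\int_0^\theta\sqrt s\,\|b_s\|^2ds$. Lemma~\ref{lem:ent} therefore yields
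\begin{equation}\label{eq:KLj}
\KL(\nu_j\|\tau_j)\le\beta^2+4\kappa\int_0^{\theta_{j+1}}\sqrt{s/\theta_j}\;d\cE(s).
\end{equation}

From now on, let $j$ be the least nonnegative integer such that $\cE_{j+1}\le\Gamma+2(j+1)$. It exists by Lemma~\ref{lem:diff}(a), because $\log2<1$.

\emph{Case 1: $2^{j-1}<1024\kappa^2$.} Here $\cE_1\le\cE_{j+1}\le\Gamma+24+4\log_2\kappa\le2\Gamma$. Inequality \eqref{eq:KLj} with index $0$ gives
\[
\KL(\nu_0\|\tau_0)\le\beta^2+8\sqrt2\,\kappa\Gamma\le12\kappa\Gamma .
\]
Let $D:=\{\|\nabla f\|\le\eps\}\cup\{g\ge a\}$. If $t\le2\sigma^2$ and $X_t\notin D$, then $Z_t\le4a$ and $q_t>\eps^2$. By Lemma~\ref{lem:diff}(b), the expected Lebesgue measure of the set of such $t$ is at most
\[
8a^{-1/2}(4a)^{5/2}/\eps^2=256a^2/\eps^2=\sigma^2/16 .
\]
The density of $\vartheta_0$ is at most $\sigma^{-2}$, so $\nu_0(D)\ge1-e^{-1}-1/16\ge1/2$. By \eqref{eq:set} and \eqref{eq:dom}, we get $\PP(y\in D)\ge p$. This implies the conclusion.

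\emph{Case 2: $2^{j-1}\ge1024\kappa^2$.} By the choice of $j$, we have $\cE_i>\Gamma+2i$ for $1\le i\le j$. Hence $\cE_{i+1}-\cE_i\le2(j+1-i)$ for these $i$, and also $\cE_1\le\Gamma+2(j+1)$. The integral in \eqref{eq:KLj} is therefore at most
\[
2^{(1-j)/2}\cE_1+\sum_{i=1}^j2^{(i+1-j)/2}(\cE_{i+1}-\cE_i)\le\frac\Gamma{32\kappa}+4\sum_{l\ge1}l\,2^{-l/2}\le\frac\Gamma{32\kappa}+33 .
\]
Thus $\KL(\nu_j\|\tau_j)\le\beta^2+\Gamma/8+132\kappa\le\Gamma/4-2$.

Put $a_j:=2^{j+2}a$. For $t\in[\theta_j,2\theta_j]$ we have $Z_t\le a_j+g(X_t)$, so Lemma~\ref{lem:diff}(a) gives
\[
\E\log\bigl(1+g(X_t)/a_j\bigr)\ge\cE_j/2-(j+2)\log2\ge\Gamma/2-2 .
\]
Since $\PP(\vartheta_j\le2\theta_j)\ge1/2$, it follows that $\int\log(1+g/a_j)\,d\nu_j\ge\Gamma/4-1$. The function $g$ is bounded, so \eqref{eq:DV} applies and gives $\log\int(1+g/a_j)\,d\tau_j\ge1$. Hence $\int g\,d\tau_j\ge a_j$. By \eqref{eq:dom}, we conclude that $\E g(y)\ge2a$.
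\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:upper}:}
Let $N$ be the number of iterations. Apply Lemma~\ref{lem:step} conditionally at each iteration that is performed, and sum the resulting inequalities. The method stops at most once, and the decreases $(f(x_k)-f(y_k))_+$ add up to at most $\Delta$. Hence $p\,\E N\le1+\Delta/a$, that is,
\[
\E N\le8e^{192\kappa(\beta^2+134\kappa)}\left(1+\frac{4096\,\kappa nM\Delta}{\eps^2}\right).
\]
This implies the stated bound. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The hard function descends along a winding tube. Uneven weights allow the walls of the tube to be exponentially steep without violating (A2), and the tube fills an exponentially small fraction of space. Outside it, the function is linear and leads back to the entrance. The periodic pattern that forms the walls has critical points of its own, and the first lemma serves to hide them.

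\begin{lemma}\label{lem:kink}
For every integer $m\ge1$ and every $\delta>0$, there is a random smooth convex function $\rho:\R\to\R$ with the following properties:
\begin{itemize}
\item[(a)] $|\rho'|\le1$, $|u|\le\rho(u)\le|u|+\delta$ for all $u$, and $\rho(u)=|u|$ when $|u|\ge\delta$;
\item[(b)] a procedure that adaptively queries the germ of $\rho$ at $m$ points queries a point with $|\rho'|<1/2$ with probability at most $1/10$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda=1/(4m)$, $r_0=\delta$ and $r_{i+1}=\lambda r_i/(20m)$. Let $V_1,\dots,V_m$ be independent and uniform on $[-1,1]$, and set
\[
c_0=0,\qquad c_{i+1}=c_i+\lambda r_iV_{i+1}/2,\qquad I_i=[c_i-r_i,c_i+r_i].
\]
The intervals $I_i$ are nested. Fix a smooth even probability density supported in $[-1,1]$, and let $\phi_{c,r}$ be its rescaling to $[c-r,c+r]$. Define $\pi_m=\phi_{c_m,r_m/4}$ and, for $i<m$,
\[
\pi_i=(1-\lambda)\pi_{i+1}+\lambda\,\phi_{c_i',r_i/4},\qquad c_i':=c_i-(1-\lambda)r_iV_{i+1}/2 .
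\]
By backward induction, $\pi_i$ is a probability density with mean $c_i$ and support in $I_i$. Hence $\rho(u):=\int|u-w|\pi_0(w)\,dw$ is smooth and convex and satisfies (a).

The density $\pi_0$ equals $(1-\lambda)^i\pi_i$ plus a nonnegative term determined by $V_1,\dots,V_i$. Outside $I_i$, we have $\int|u-w|\pi_i(w)\,dw=|u-c_i|$. This has two consequences. First, the germ of $\rho$ at a point outside $I_i$ is determined by $V_1,\dots,V_i$. Second, $|\rho'|\ge2(1-\lambda)^m-1\ge1/2$ outside $I_m$.

Fix the random choices of the procedure, and let $u_i$ be its $i$-th query. The event that $u_j\notin I_j$ for all $j<i$ is determined by $V_1,\dots,V_{i-1}$, and on this event so is $u_i$. The conditional probability that $u_i\in I_i$ is then at most $2r_i/(\lambda r_{i-1})=1/(10m)$. A union bound proves (b).
\end{proof}

Let $d=n-1$ and $\eta=\kappa-1\in(0,1]$, and put
\begin{equation}\label{eq:par}
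R=\exp\Bigl(\frac{d\eta^2}{19200}\Bigr),\quad\ell=12n^2,\quad N=\lfloor\sqrt R\rfloor,\quad\mu=\frac\eta{200},\quad\bar S=\frac{d\eta}{12}.
\end{equation}
Note that $\mu\bar S=8\log R$. If the constant $C$ in Theorem~\ref{thm:lower} is large enough, then $R\ge\ell^2$. In particular, $\eta^2\ge3200/n$ and $N\ell\le R$.

We first build a periodic profile. Let
\[
s_0=\frac\eta{2\kappa}\in\Bigl[\frac\eta4,\frac14\Bigr],\qquad L=\frac\pi2+\sqrt\kappa\Bigl(\frac\pi2-\arcsin s_0\Bigr)<4 .
\]
Let $y$ be the even $2L$-periodic function given by
\[
y(u)=\begin{cases}-\cos u,&0\le u\le\pi/2,\\ \sqrt\kappa\,\sin\bigl((u-\pi/2)/\sqrt\kappa\bigr),&\pi/2\le u\le L.\end{cases}
\]
It is $C^2$ except at its peaks $L+2L\mathbb Z$, where its slope jumps from $s_0$ to $-s_0$. For $u\in\R$, let $v=v(u)\in[-L,L)$ be congruent to $u-L$ modulo $2L$. Take $\rho$ from Lemma~\ref{lem:kink} with $\delta=\eta/16$ and $m=Nd$, and define
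\[
b(u):=y(u)+s_0\bigl(|v|-\rho(v)\bigr),\qquad w(u):=\begin{cases}1,&y(u)\le0,\\ \kappa,&y(u)>0.\end{cases}
\]
Call $u$ \emph{exceptional} if $|\rho'(v)|<1/2$.

\begin{lemma}\label{lem:prof}
The function $b$ is $C^2$ and $2L$-periodic, and the following statements hold:
\begin{itemize}
\item[(a)] $-1\le b\le\sqrt2$, $|b'|\le1$, $b''\le1$ and $wb''\le-b$;
\item[(b)] the mean of $b$ over a period is at least $\eta/12$;
\item[(c)] if $b(u)>0$ and $u$ is not exceptional, then $|b'(u)|\ge\eta/16$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $b=y$ when $|v|\ge\delta$. When $|v|\le\delta$, we have $y\ge1/2$ and $b=G(v)-s_0\rho(v)$, where $G:=y+s_0|v|$ is $C^2$ with $G'(0)=0$ and $|G''|\le1$. Thus $b$ is $C^2$, and
\begin{equation}\label{eq:bprime}
|b'+s_0\rho'(v)|\le\delta\qquad\text{when }|v|\le\delta .
\end{equation}

(a) We have $y-s_0\delta\le b\le y$. Away from the peaks, $b''\le y''$ and $wy''=-y$. These facts, \eqref{eq:bprime} and continuity give (a).

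(b) A direct computation gives $\int_0^Ly=-1+\kappa(1-s_0)=\eta/2$. Hence the mean of $b$ is at least $\eta/8-s_0\delta\ge\eta/12$.

(c) If $b(u)>0$, then $y(u)>0$. If $|v|>\delta$, then $|b'|=|y'|\ge s_0$. Otherwise \eqref{eq:bprime} gives $|b'|\ge s_0/2-\delta\ge\eta/16$.
\end{proof}

Statements (a) and (b) are where $\kappa>1$ is used. The weighted curvature of $b$ is negative wherever $b$ is positive, and $b$ is positive on average.

We now define the hard function on $\R^d\times\R$, with variables $(z,t)$. Let $\chi$ equal $0$ on $(-\infty,0]$, equal $6s^5-15s^4+10s^3$ on $[0,1]$, and equal $1$ on $[1,\infty)$. It is $C^2$, with $0\le\chi'\le2$ and $|\chi''|\le6$. Let $\xi_1,\xi_2,\dots$ be uniform on $[0,2L]^d$, independent of each other and of $\rho$. Define
\begin{gather*}
e(t)=\sum_{k\ge1}\chi(t/\ell-k+1)\,\xi_k,\qquad S(z,t)=\sum_{i=1}^db(z_i-e_i(t)),\\
F(z,t)=\exp\bigl(\mu(S(z,t)-\bar S/2)-n\chi(-t/\ell)\bigr).
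\end{gather*}
Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(t)=-1+2\chi(t/R-1)$, and put
\[
P(z,t)=\psi(t)+F(z,t),\qquad Q(t)=R+t .
\]
Let $\omega(s)=\int_{-\infty}^s\chi((r+1)/2)\,dr$. This function is convex, equals $s_+$ for $|s|\ge1$, and satisfies $0\le\omega(s)\le s_++1$. The hard function is the smoothed minimum
\[
f=\begin{cases}P,&t\le-\ell,\\ Q-\omega(Q-P),&t\ge-\ell.\end{cases}
\]
At $t=-\ell$, we have $F\le1$ and $Q-P\ge R-2\ell-1>1$. The two formulas therefore agree near this hyperplane, and $f$ is $C^2$.

Put $\alpha=\omega'(Q-P)\in[0,1]$ for $t\ge-\ell$, and $\alpha=1$ for $t\le-\ell$. Then
\begin{equation}\label{eq:deriv}
\nabla f=\alpha\nabla P+(1-\alpha)\nabla Q,\qquad\nabla^2f\preceq\alpha\nabla^2P .
\end{equation}
We have $|e_i'|\le16/\ell$ and $|e_i''|\le48/\ell^2$. Together with Lemma~\ref{lem:prof}(a), these bounds show that $\gamma:=\partial_t\log F$ satisfies
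\begin{equation}\label{eq:gamma}
|\gamma|\le\frac{3n}\ell=\frac1{4n},\qquad\partial_t\gamma+\gamma^2\le\frac{8n}{\ell^2}+\frac1{16n^2}\le1 .
\end{equation}

\begin{lemma}\label{lem:member}
Every realization of $f$ satisfies (A1) and (A2) with $x_0=0$, $\Delta=4R$ and $nM=5/R$.
\end{lemma}

\begin{proof}
We have $f(0)\le Q(0)=R$. Also $P\ge-2R$ everywhere and $Q\ge0$ for $t\ge-\ell$. Hence $f\ge-2R-1$, and (A1) holds.

At a given point, let $A$ be the diagonal matrix with entries $w(z_i-e_i(t))$ in the $z$-coordinates and $1$ in the $t$-coordinate. Lemma~\ref{lem:prof}(a) and \eqref{eq:gamma} give
\[
\tr(A\nabla^2F)\le F\,(-\mu S+2\mu^2d+1).
\]
By \eqref{eq:par}, $\mu\bar S/4=2\log R$ and $2\mu^2d\le\log R$. If $S\ge\bar S/4$, the bracket is at most $1-\log R\le0$. If $S<\bar S/4$, then $F\le R^{-2}$, and the bracket is at most $n\le R$ because $S\ge-d$. In both cases $\tr(A\nabla^2F)\le1/R$. Since $\psi''\le4/R$, relation \eqref{eq:deriv} yields $\tr(A\nabla^2f)\le5/R=nM\le M\tr A$.
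\end{proof}

\begin{lemma}\label{lem:grad}
The following statements hold:
\begin{itemize}
\item[(a)] if $t>0$ and $S(z,t)>3\bar S/4$, then $f=Q$ in a neighborhood of $(z,t)$;
\item[(b)] if $t<R$ and none of the numbers $z_i-e_i(t)$ is exceptional, then $\|\nabla f(z,t)\|>1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $Q-\psi$ is nondecreasing and is constant for $t\ge2R$, so it is at most $5R$. At the given point, $F>R^2\ge5R+1$. Hence $Q-P<-1$ nearby.

(b) For $t<R$ we have $\psi(t)=-t$, so \eqref{eq:deriv} gives
\[
\nabla_zf=\alpha F\mu\nabla_zS,\qquad\partial_tf=1-2\alpha+\alpha F\gamma .
\]
Suppose first that $\alpha F\ge n$. Then $F\ge1$, so $S\ge\bar S/2$ and some term of $S$ is positive. By Lemma~\ref{lem:prof}(c), $\|\nabla_zf\|\ge n\mu\eta/16=n\eta^2/3200\ge1$.

Suppose now that $\alpha F<n$. If $\alpha\in[1/4,3/4]$, then $t>-\ell$ and $|Q-P|<1$. This would give $F>R+2t-1\ge4n$, which is a contradiction. Hence $|1-2\alpha|>1/2$. By \eqref{eq:gamma}, $|\alpha F\gamma|\le1/4$, and therefore $|\partial_tf|>1/4$.
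\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}:}
Fix a method and its random choices, and let $(z^k,t^k)$, $k=1,\dots,N$, be its queries. We bound the probabilities of two events.

First condition on $\rho$. Consider a modified run in which query $k$ is answered with the germ of $f$ if $t^k<k\ell$, and with the germ of $Q$ otherwise. The germ of $f$ at a point with $t<k\ell$ involves only $\xi_1,\dots,\xi_k$. By induction, query $k$ of the modified run is a function of $\xi_1,\dots,\xi_{k-1}$.

If $t^k\ge k\ell$, then $\xi_k$ has coefficient one in $e(t^k)$. Conditionally on all the other $\xi_j$, the coordinates of $z^k-e(t^k)$ are then independent and uniform modulo $2L$. Each term of $S$ lies in an interval of length $5/2$. By Lemma~\ref{lem:prof}(b) and Hoeffding's inequality, the conditional probability that $S(z^k,t^k)\le3\bar S/4$ is at most
\[
\exp\Bigl(-\frac{2(\bar S/4)^2}{(5/2)^2d}\Bigr)=\exp\Bigl(-\frac{d\eta^2}{7200}\Bigr)\le R^{-2}.
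\]
By Lemma~\ref{lem:grad}(a), with probability at least $1-N/R^2$ every answer of the modified run is a true answer, and the two runs coincide. Since $N\ell\le R$, every query with $t^k\ge R$ then has $\|\nabla f\|=1$.

Next condition on $\xi_1,\xi_2,\dots$. Each query can be answered from the germs of $\rho$ at $d$ points. By Lemma~\ref{lem:kink}(b), with probability at least $9/10$ none of the $Nd$ numbers $z_i^k-e_i(t^k)$ is exceptional. By Lemma~\ref{lem:grad}(b), every query with $t^k<R$ then has $\|\nabla f\|>1/4$.

Hence the method queries a $\frac14$-stationary point with probability at most $1/10+N/R^2<1/2$. Averaging over its random choices shows that this bound holds for some fixed realization of $f$. By Lemma~\ref{lem:member}, this realization belongs to the class with $\eps=1/4$ and $K=320$. Increasing $K$ only enlarges the class. Therefore, for every $K\ge320$,
\[
\cN\ge N+1\ge\sqrt R\ge\exp(\beta^2/76800),
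\]
which completes the proof. \hfill$\square$

\section{Concluding remarks}\label{sec:end}

For unconstrained $C^2$ problems, a bound on a weighted average of the Hessian eigenvalues can replace the Lipschitz constant at the usual rate $\eps^{-2}$. The price depends on how uneven the weights are. In the range covered by Corollary~\ref{cor:thr}(a), the logarithm of the complexity has order exactly $n(\kappa-1)^2$.

The results have several limitations. The absolute constants are very poor, and AC-RS is not proposed as a practical competitor of AC-FISTA. Our lower bound matches the factor $\exp(O(\beta^2))$, but we have not shown that this factor must multiply $K$ when $K$ is very large. We have also not determined the exponent when $\kappa\to\infty$, or when $1\ll\beta^2\ll\log n$. Finally, the hard function has enormous negative curvature at its hidden peaks, and its weights vary from point to point. It remains open whether the problem stays exponentially hard when the unknown weight matrix is constant.

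\end{document}
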